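# EXACT PLUG-IN ESTIMATION OF COVARIANCE MATRIX DISTANCES FROM COMPLEX EIGENVALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fisher, Bhattacharyya, Rényi and Kullback–Leibler discrepancies between two centered Gaussian laws on $\mathbb R^p$ are sums $\sum_i f(l_i)$ over the eigenvalues of $C_1^{-1}C_2$. Their high dimensional estimators are contour integrals, which evaluate $f$ at complex points and are justified asymptotically. We ask whether $p$ complex numbers, computed once from the data, can simply be substituted for the $l_i$. They can, as soon as each sample has $n\ge p$ points. The numbers come from a quadratic eigenvalue problem, and the substitution is exactly unbiased for a large class of $f$ simultaneously. We bound its variance with no assumption on $C_1,C_2$. We deduce that the minimax squared error for the Fisher distance, over all pairs of covariances, has order $p/n$ when $p/n$ stays below a constant less than one, is $O(\log p)$ at $n=p$, and is infinite for $n<p$.

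***Index Terms*—** Covariance distances, unbiased estimation, random matrix pencils, minimax risk

## 1. INTRODUCTION

Many methods for classifying signals compare two covariance matrices through a quantity
$$D(f)=\sum_{i=1}^p f(l_i),\qquad l_i=\lambda_i(C_1^{-1}C_2).$$
The main example is the squared Fisher distance $d^2=D(\log^2)$. Substituting the eigenvalues of the sample version $\hat C_1^{-1}\hat C_2$ works poorly in high dimension. When $C_1=C_2$, it returns a value of order $p^2/n$ for $d^2=0$.

Couillet, Tiomoko, Zozor and Moisan [2] replaced the substitution by a contour integral, which is consistent when both sample sizes are proportional to $p$ and larger than $p$. Tiomoko and Couillet [1] examined why the sample sizes matter. The usual functions $f$ live on the slit plane $\Omega=\mathbb C\setminus(-\infty,0]$, and with fewer than $p$ samples the contour must cross the cut. They therefore approximate $f$ by polynomials.

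In this picture, the information that the data carry about the $l_i$ sits in the complex plane. This suggests a question: **are there $p$ complex "sample eigenvalues" for which plain substitution is correct, for all these $f$ at once and at finite sample size?**

We construct such numbers, which we call nodes. They differ from the classical eigenvalues through one extra term, the sample cross-covariance of the two independent samples. This term has mean zero, yet it removes all of the bias.

Section 2 reviews earlier work and shows that the nodes must be complex and need $n\ge p$. Section 3 proves unbiasedness, bounds the variance and locates the nodes. Section 4 treats the minimax risk of the Fisher distance and non-Gaussian data.

## 2. PRELIMINARIES

### 2.1. Model and Assumption

**Assumption 1.** *The matrices $X_a\in\mathbb R^{p\times n_a}$, $a=1,2$, are independent, with independent $\mathcal N(0,C_a)$ columns. The $C_a$ are arbitrary positive definite matrices.*

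This holds everywhere except in Section 4.2. Put $n=\min(n_1,n_2)$ and, for $n\ge p$,
$$r=n-p+1,\qquad \Lambda=\log(en/r).$$
The letter $K$ denotes positive absolute constants. Unlike [1], we do not divide $D(f)$ by $p$.

All functions $f$ are real on $(0,\infty)$. We call $f$ a *logarithmic mixture* if
$$f(z)=f(1)+\int_{[0,1]}\log(1-s+sz)\,\rho(ds)\tag{1}$$
for a finite signed measure $\rho$. By adjusting its atom at $0$, we take $\rho$ to have total mass zero. We write $\|\rho\|$ for its total variation. The Bhattacharyya distance has $\rho=\frac12\delta_{1/2}-\frac14\delta_0-\frac14\delta_1$. Rényi divergences of order in $(0,1)$ also have three atoms.

### 2.2. Previous Results

The estimator of [2] has error $o(p)$ almost surely when $p/n_a\to c_a<1$ and $\|C_a^{\pm1}\|$ are bounded. Pereira, Mestre and Gregoratti [3] prove a central limit theorem for another class of distances, which does not contain the Fisher distance. Deitmar [4] obtains nearly parametric rates for holomorphic spectral statistics of a single covariance.

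Recent finite-sample work concerns the Wasserstein distance [5, 6]. The closest in aim is [6], which gives an exactly unbiased estimator from $n_1,n_2\ge2p+1$ Gaussian samples. It splits $\operatorname{tr}\sqrt{C_1C_2}$ into components that sampling rescales by known factors. We know of no earlier unbiased estimator of $d^2$ in general dimension.

Several ingredients below are classical. The bias of a Wishart log-determinant does not depend on the covariance (see [7]). Imaginary noise debiases entire functions of a normal mean [8]. For $n=p=1$, Theorem 1 reduces to the fact that the Cauchy law is a harmonic measure (see [9]). For $n=p$ and $C_1=C_2$, our eigenvalue problem is the real spherical ensemble [10].

### 2.3. On the need for complex nodes and for $n\ge p$

Positive nodes cannot work. If $\sum_j\log^2\tilde l_j$ were unbiased for $d^2$ with $\tilde l_j>0$, then $\tilde l_j=1$ almost surely when $C_1=C_2$. All laws in the model have the same null sets, so this would hold for every $C_1,C_2$.

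Below the dimension, the polynomials of [1] are the only candidates for unbiased estimation.

**Proposition 1.** *Let $n_2<p$ and let $J\subset(0,\infty)$ be an open interval. Suppose some estimator is unbiased for $D(f)$ when $C_1=I_p$ and $C_2$ ranges over the matrices with spectrum in $J$. Then $f$ is a polynomial of degree at most $n_2$ on $J$.*

The case $n_1<p$ is symmetric, with $1/l$ in place of $l$.

*Proof.* The function $h(C)=\operatorname{tr}f(C)$ is an expectation in an exponential family. It is therefore real analytic and can be differentiated under the integral. In particular, $f(l)=h(lI_p)/p$ is analytic.

Let $k=n_2+1$ and
$$\Delta=\det\Big(\tfrac{1+\delta_{ij}}2\tfrac{\partial}{\partial C_{ij}}\Big)_{i,j\le k}.$$
The density of $X_2$ has Fourier transform $\exp(-\frac12\operatorname{tr}C\,\Xi\Xi^{\mathsf T})$. The operator $\Delta$ multiplies it by a $k\times k$ minor of $-\frac12\Xi\Xi^{\mathsf T}$, a matrix of rank at most $n_2$. Hence $\Delta h=0$.

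Expanding $h(lI_p+M)$ in $M$ gives $f^{(k)}(l)\,\Delta\operatorname{tr}M^k=0$. A permutation $\sigma$ contributes to $\Delta\operatorname{tr}M^k$ exactly when the edges $\{i,\sigma(i)\}$ form one closed walk, that is, when $\sigma$ is a $k$-cycle. These contributions all have the same sign. So $f^{(k)}=0$ on $J$. □

## 3. MAIN RESULTS

### 3.1. The nodes

Let $n\ge p$ and keep $n$ columns of each sample. Remark 1 restores the others. Set
$$\hat C_a=\tfrac1nX_aX_a^{\mathsf T},\qquad \hat S=\tfrac1n(X_1X_2^{\mathsf T}+X_2X_1^{\mathsf T}),\qquad H=\begin{pmatrix}0&I_p\\-\hat C_1^{-1}\hat C_2&\hat C_1^{-1}\hat S\end{pmatrix}.$$
The characteristic polynomial of $H$ is
$$P(x)=\frac{\det[(xX_1-X_2)(xX_1-X_2)^{\mathsf T}]}{\det X_1X_1^{\mathsf T}}.$$
It is nonnegative on $\mathbb R$, so $P(x)=\prod_{j=1}^p(x-\mu_j)(x-\bar\mu_j)$ with $\operatorname{Im}\mu_j\ge0$. The nodes and the estimator are
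$$\hat l_j=-\mu_j^2,\qquad \hat D(f)=\sum_{j=1}^p\operatorname{Re}f(\hat l_j).$$
Deleting $\hat S$ would give back the eigenvalues of $\hat C_1^{-1}\hat C_2$.

The map $\mu\mapsto-\mu^2$ sends the upper half-plane conformally onto $\Omega$. If $\mu_j$ is real, which can happen when $n=p$, then $f(\hat l_j)$ means the limit of $f(-\mu^2)$ as $\mu$ descends vertically to $\mu_j$.

**Theorem 1.** *Let $n\ge p$. Suppose that $f$ is a logarithmic mixture, or that $f$ is holomorphic on $\Omega$ with $f(z)=O(|z|^\gamma+|z|^{-\gamma})$ throughout $\Omega$ for some $0\le\gamma<r/2$. Then, for all $C_1,C_2$,*
$$\mathbb E\,\hat D(f)=D(f).$$

This covers the Fisher, Bhattacharyya and Rényi cases for $n\ge p$, and the Kullback–Leibler divergence for $n\ge p+2$. The Fisher estimator is
$$\hat D(\log^2)=\sum_{j=1}^p\big(\log^2|\hat l_j|-(\arg\hat l_j)^2\big).$$
For $p=1$ it equals $\log^2(\hat C_2/\hat C_1)-(2\phi-\pi)^2$, where $\phi$ is the angle between the two data vectors in $\mathbb R^n$.

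*Proof.* **Step 1: mixing the samples.** The polynomial $P$ is unchanged when both samples are multiplied by the same invertible matrix. We may thus take $X_1=G$ and $X_2=\operatorname{diag}(\sqrt{l_i})\,G'$, where $G,G'$ are independent standard Gaussian matrices with rows $g_i,g_i'$.

For $\theta\in\mathbb R^p$, let $G_\theta$ have rows $\cos\theta_i\,g_i+\sin\theta_i\,g_i'$. It is again standard Gaussian. Define
$$\xi(G)=\log\det GG^{\mathsf T}-\mathbb E\log\det GG^{\mathsf T}.$$
For $\tau\in[-\infty,\infty]$, put $\xi_\tau=\xi(G_\theta)$ with $\theta_i=\arctan(\tau\sqrt{l_i})$. All the $\xi_\tau$ have the same centered law.

Row $i$ of $X_1+\tau X_2$ is $\sqrt{1+\tau^2l_i}$ times row $i$ of $G_\theta$. Therefore, for real $x$,
$$\sum_j\log|x-\bar\mu_j|^2=\log P(x)=\sum_i\log(x^2+l_i)+\xi_{-1/x}-\xi_0.\tag{2}$$

Write $\mathcal E(f)=\hat D(f)-D(f)$ and $\eta_t=\frac12(\xi_{\sqrt t}+\xi_{-\sqrt t})$. Averaging (2) over $x=\pm t^{-1/2}$, and also taking $x=0$, gives
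$$\mathcal E\big(\log(1+tz)\big)=\eta_t-\eta_0,\qquad \mathcal E(\log z)=\eta_\infty-\eta_0.\tag{3}$$
For $f$ as in (1), it follows that $\mathcal E(f)=\int\eta_{s/(1-s)}\,\rho(ds)$. This has mean zero by Fubini's theorem.

**Step 2: bounded functions.** Let $\omega_\mu$ be the Cauchy law with center $\operatorname{Re}\mu$ and scale $\operatorname{Im}\mu$, or the point mass at $\mu$ if $\mu$ is real. For $\operatorname{Im}w>0$, Poisson's formula gives
$$\int\log|x-\bar\mu|\,\omega_w(dx)=\log|w-\bar\mu|,\qquad\int\frac{\omega_\mu(dx)}{w-x}=\frac1{w-\bar\mu}.$$
Integrate (2) against $\omega_w$ and take expectations:
$$\mathbb E\sum_j\log|w-\bar\mu_j|=\sum_i\log|w+\imath\sqrt{l_i}|.$$
We may differentiate in $w$ under the expectation, since $|w-\bar\mu_j|\ge\operatorname{Im}w$. Thus
$$\mathbb E\sum_j\frac1{w-\bar\mu_j}=\sum_i\frac1{w+\imath\sqrt{l_i}}.$$
A finite measure on $\mathbb R$ is determined by its Stieltjes transform, so
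$$\mathbb E\sum_j\omega_{\mu_j}=\sum_i\omega_{\imath\sqrt{l_i}}.\tag{4}$$

If $f$ is bounded and holomorphic, then $F(\mu)=f(-\mu^2)$ is the Poisson integral of its boundary values, which exist almost everywhere. The right side of (4) is absolutely continuous, so real $\mu_j$ almost surely avoid the exceptional set. Integrating the boundary values against (4) proves the claim for such $f$.

**Step 3: growth.** There is a nonzero $u\in\mathbb C^p$ annihilated by $\mu_j^2\hat C_1-\mu_j\hat S+\hat C_2$. Then $\mu_j$ is a root of the real quadratic that equals $\|(xX_1-X_2)^{\mathsf T}u\|^2$ for real $x$. This quadratic is nonnegative, so its roots are $\mu_j,\bar\mu_j$, and
$$|\hat l_j|=\frac{\|X_2^{\mathsf T}u\|^2}{\|X_1^{\mathsf T}u\|^2}\le\|X_2\|^2\operatorname{tr}(GG^{\mathsf T})^{-1}.$$
Each diagonal entry of $(GG^{\mathsf T})^{-1}$ has law $1/\chi_r^2$. Hence $|\hat l_j|^{\gamma}$ is integrable for $\gamma<r/2$. By symmetry, so is $|\hat l_j|^{-\gamma}$.

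Apply Step 2 to the bounded function
$$F(\mu)(1-\imath\epsilon\mu)^{-2\gamma}(1+\imath\epsilon/\mu)^{-2\gamma}.$$
Its modulus is at most $|F(\mu)|$, so dominated convergence as $\epsilon\to0$ finishes the proof. □

### 3.2. Variance

The Cramér–Rao bound for $D(f)$, with $n$ points in each sample, is
$$V(f)=\frac4n\sum_i\big(l_if'(l_i)\big)^2.$$
In particular, $V(\log^2)=16d^2/n$.

**Theorem 2.** *Let $n\ge p$. For a logarithmic mixture,*
$$0\le\operatorname{Var}\hat D(f)-V(f)\le K\|\rho\|^2\,\frac{p^2}{n^2}\Lambda .$$
*For the Fisher distance, with $b=\max_i|\log l_i|$,*
$$0\le\operatorname{Var}\hat D(\log^2)-\frac{16d^2}n\le K\frac{p^2}{n^2}\Lambda^3+K\min\Big\{\frac{p\,d^2}{nr},\ \frac{p^2}{n^2}\Lambda b^2\Big\}.$$

For bounded $b$, the normalized estimator $\hat D(\log^2)/p$ thus has root mean squared error $O(1/p)$ when $p/n\to c<1$. At $n=p$, which [2] excludes, the error is $O(p^{-1}\log^{3/2}p)$. With no bound on $b$, the variance is asymptotic to the Cramér–Rao bound whenever $p/n\to0$ and $nd^2/p\to\infty$.

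*Proof.* **Step 1: Hermite expansion.** The function $\xi$ is even in each row. Expand it as $\sum_m\xi^m$ over nonzero $m\in\mathbb Z_{\ge0}^p$, where $\xi^m$ has Hermite degree $2m_i$ in row $i$. Put $w_m=\mathbb E(\xi^m)^2$ and $|m|=\sum_im_i$. The weights $w_m$ are invariant under permutations of the rows. Mehler's formula gives
$$\mathbb E\,\xi^m(G_\theta)\,\xi^{m'}(G_{\theta'})=\delta_{mm'}\,w_m\prod_i\cos^{2m_i}(\theta_i-\theta_i').\tag{5}$$

**Step 2: the weights.** For a Gamma variable $Y$ of shape $\alpha$, the Laguerre expansion of the logarithm is
$$\log Y-\mathbb E\log Y=-\sum_{j\ge1}\frac{(j-1)!}{(\alpha)_j}L_j^{(\alpha-1)}(Y),\qquad \mathbb E\,L_j^{(\alpha-1)}(Y)^2=\frac{(\alpha)_j}{j!},$$
where $(\alpha)_j$ is the rising factorial. So the part of $\log\chi_k^2$ of Hermite degree $2j$ has variance
$$a_j(k)=\frac{(j-1)!}{j\,(k/2)_j}.$$
We have $a_1(k)=2/k$ and $a_j(1)=O(j^{-3/2})$. For $j\ge2$, also $a_j(k)\le3a_j(1)/k^2$. Hence
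$$\sum_{j\ge2}j^{1/4}a_j(k)\le K/k^2.\tag{6}$$

Gram–Schmidt orthogonalization writes $\det GG^{\mathsf T}$ as a product of independent $\chi_k^2$ variables, $r\le k\le n$. Thus
$$v:=\sum_mw_m=\sum_{k=r}^n\sum_{j\ge1}a_j(k)\le K\Lambda.$$

Taking row $i$ first shows that $\mathbb E[\xi\mid g_i]$ is $\log\|g_i\|^2$ up to a constant. For the unit multi-index $m=e_i$, this gives $\xi^{e_i}=\|g_i\|^2/n-1$ and $w_{e_i}=2/n$.

Taking row $i$ last shows that, with the other rows fixed, $\xi$ is a constant plus $\log\|\Pi g_i\|^2$ for an orthogonal projection $\Pi$ of rank $r$. Therefore $\sum_{m:\,m_i=j}w_m=a_j(r)$ for $j\ge1$.

Let $\sum'$ denote summation over $|m|\ge2$. By (6),
$$\sum\nolimits'w_m\le\sum_{k=r}^n\Big(\frac2k-\frac2n+\frac K{k^2}\Big)\le K\frac{p^2}{n^2}\Lambda,\tag{7}$$
$$\sum\nolimits'w_m\,m_i^{1/4}\le\frac2r-\frac2n+\frac K{r^2}\le K\frac p{nr}.\tag{8}$$
In (7), each of the $p$ terms is at most $Kp/n^2$ if $p\le n/2$, and otherwise the sum is at most $K\Lambda$. In (8) we used $pr\ge n$.

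**Step 3: the leading term.** The $e_i$-component of $\eta_t-\eta_0$ is
$$\frac{tl_i}{1+tl_i}\cdot\frac{\|g_i'\|^2-\|g_i\|^2}n,$$
because the cross terms from $\pm\sqrt t$ cancel. By (3), the components of $\mathcal E(f)$ with $|m|=1$ therefore sum to
$$\frac1n\sum_il_if'(l_i)\big(\|g_i'\|^2-\|g_i\|^2\big),\tag{9}$$
whose variance is $V(f)$. The other components are orthogonal to (9). For a logarithmic mixture, their sum has $L^2$ norm at most $\|\rho\|(\sum'w_m)^{1/2}$, by Minkowski's inequality. With (7), this proves the first bound.

**Step 4: the Fisher distance.** The inversion formula of the dilogarithm reads
$$\log^2z=2\int_0^1\big[\log(1+tz)+\log(1+t/z)-2\log(1+t)\big]\frac{dt}t.\tag{10}$$
Indeed, both sides vanish at $z=1$ and have the same derivative on $\Omega$. The identity extends by continuity to either side of the cut. By (3),
$$\mathcal E(\log^2)=2\int_0^1\big[(\eta_t-\eta_0)+(\eta_{1/t}-\eta_\infty)\big]\frac{dt}t.\tag{11}$$

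Let $b_m=\max_{i:\,m_i>0}|\log l_i|$. By (5), the $m$-component of either difference in (11) has squared norm at most
$$2w_m\Big(1-\prod_i(1+tl_i^{\pm1})^{-m_i}\Big)\le2w_m\min\{1,\ t|m|e^{b_m}\}.$$
Since $\sum_mw_m|m|^{1/4}<\infty$ by (8), each difference has norm $O(t^{1/8})$. So (11) converges absolutely in $L^2$ and can be expanded componentwise. Its part with $|m|=1$ is again (9).

For $s\ge1$ we have $\int_0^1\min(1,\sqrt{ts})\,dt/t=2+\log s$. The remaining variance is therefore at most
$$32\sum\nolimits'w_m(2+\log|m|+b_m)^2\le64\sum\nolimits'w_m(2+\log|m|)^2+64\sum\nolimits'w_mb_m^2.$$

For the last sum, use either $b_m\le b$ with (7), or $b_m^2\le\sum_im_i^{1/4}\log^2l_i$ with (8). This gives the minimum in the statement.

Split the other sum at $|m|=(n/r)^8$. Below this level, $(2+\log|m|)^2\le K\Lambda^2$, and (7) gives $Kp^2\Lambda^3/n^2$. Above it,
$$(2+\log|m|)^2\le K|m|^{1/8}\le K\frac rn\sum_im_i^{1/4},$$
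and (8) gives $Kp^2/n^2$. □

**Remark 1.** Replace the full samples by $X_aO_a$, where the $O_a\in\mathbb R^{n_a\times n}$ are independent uniform orthonormal frames, and average $\hat D(f)$ over the frames. The result is unbiased and depends only on the complete sufficient statistic $(X_1X_1^{\mathsf T},X_2X_2^{\mathsf T})$. It is thus the minimum variance unbiased estimator. Averaging preserves the Hermite degree in each row and contracts $L^2$ norms. So Theorem 2 holds for it with $4/n$ replaced by $2/n_1+2/n_2$ in $V(f)$.

### 3.3. Location of the nodes

For $z\notin\{l_1,\dots,l_p\}$, define
$$\kappa(z)=\frac1n\sum_i\frac{(|z|+l_i)^2}{|z-l_i|^2},\qquad U(z)=\mathbb E\sum_j\log|z-\hat l_j|-\sum_i\log|z-l_i|.$$

**Theorem 3.** *Let $n\ge p$. Then $U\ge0$, and $U\le2\Lambda-\log(1-\kappa)$ wherever $\kappa<1$. If $\kappa\le1-\epsilon$ on a closed disc, the concentric disc of half the radius contains on average at most $(2\Lambda-\log\epsilon)/\log2$ nodes.*

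On the cut, $\kappa=p/n$. The region $\{\kappa<1\}$, where nodes are scarce, therefore contains the cut exactly when $n>p$. This is a finite-sample counterpart of the contour picture in [1].

*Proof.* Write $z=-x^2$. Changing the sign of $X_2$ shows that $\{\mu_j\}$ and $\{-\bar\mu_j\}$ have the same law. Hence $\mathbb E\sum_j\log|z-\hat l_j|=\mathbb E\log|P(x)|$.

Row $i$ of $xX_1-X_2$ is $\sqrt{x^2+l_i}$ times row $i$ of $G_\theta$, for complex angles satisfying
$$\cos(\theta_i-\bar\theta_i)=|\cos\theta_i|^2+|\sin\theta_i|^2=\frac{|z|+l_i}{|z-l_i|}.$$
So $U(z)=\Phi(\theta)-\Phi(0)$, where $\Phi(\theta)=\mathbb E\log|\det G_\theta G_\theta^{\mathsf T}|$. The function $\Phi$ is plurisubharmonic and invariant under real translations, so it is convex in $\operatorname{Im}\theta$. It is also even. Hence $U\ge0$.

Now put $Q(G)=\det GG^{\mathsf T}/\mathbb E\det GG^{\mathsf T}$. It has Hermite degree $0$ or $2$ in each row. Let $\beta_k$ be the squared norm of its component involving a given set of $k$ rows. Conditioning on $k$ rows gives
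$$\sum_{j\le k}\binom kj\beta_j=\prod_{i=0}^{k-1}\frac{n-i+2}{n-i}=\frac{(n+1)(n+2)}{(n-k+1)(n-k+2)}.$$
Finite differences yield $\beta_k=(k+1)/\binom nk$. Mehler's formula for $Q$ is an identity of trigonometric polynomials, so it holds at complex angles. With Maclaurin's inequality, it gives
$$\mathbb E|Q(G_\theta)|^2\le\sum_{k=0}^p\beta_k\binom pk\Big(\frac{n\kappa}p\Big)^k\le\sum_{k\ge0}(k+1)\kappa^k=(1-\kappa)^{-2}.$$
Moreover, $-\mathbb E\log Q(G)\le\sum_{k=r}^n2/k\le2\Lambda$. Concavity of the logarithm now gives the upper bound on $U$.

Finally, by Jensen's formula, the mean of $U$ on the boundary of the disc exceeds its value at the center by at least $\log2$ times the expected count. □

## 4. APPLICATIONS

### 4.1. Application to the minimax risk of the Fisher distance

Consider the risk for $d$ itself,
$$\mathcal R=\inf_{\hat d}\ \sup_{C_1,C_2\succ0}\ \mathbb E(\hat d-d)^2.$$
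The infimum is over all estimators, biased or not.

**Theorem 4.** *If $n<p$, then $\mathcal R=\infty$. If $n\ge p$, then*
$$\frac1K\,\frac pn\le\mathcal R\le K\,\frac pn\log\frac{en}{n-p+1}.$$

Some restriction on the covariances, such as the spectral bounds assumed in [1], is thus indispensable below the dimension. From $n=p$ onward, none is needed.

*Proof.* **Upper bound for $n\ge2p$.** Let $\hat d$ be the square root of the positive part of $\hat D(\log^2)$, and write $\mathcal E=\mathcal E(\log^2)$. Then $(\hat d-d)^2\le\min\{|\mathcal E|,\mathcal E^2/d^2\}$. Theorem 2 gives $\mathbb E\mathcal E^2\le K(d^2/n+p^2/n^2)$. Use the first term of the minimum if $d^2\le p/n$, and the second otherwise. In both cases the risk is at most $Kp/n$.

**Upper bound for $p\le n<2p$.** Let $f_R$ be the right side of (10) with the integral restricted to $[e^{-R},1]$. Define
$$\hat d=\sup\{R\ge0:\hat D(f_R)\ge R^2\}.$$
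Substituting $t=e^{-u}$ gives $D(f_R)=\int_0^Rq(u)\,du$, where
$$q(u)=2\sum_i\log\Big(1+\frac{\cosh(\log l_i)-1}{\cosh u+1}\Big).$$
The function $q$ is nonnegative and nonincreasing, with integral $d^2$. Comparing power series gives $\sum_i(\cosh(\log l_i)-1)\le\cosh d-1$. Hence $q(u)\le2e^{d-u}$ and $D(f_d)\ge d^2-2$. By concavity,
$$D(f_R)\ge R(d-2/d)\qquad(0<R\le d).\tag{12}$$

Next we bound the noise. The second and fourth cumulants of $\log\chi_k^2$ are $\sum_{j\ge0}(k/2+j)^{-2}$ and $6\sum_{j\ge0}(k/2+j)^{-4}$. Hence $\mathbb E\xi^4\le9v^2$. By (3), $|\mathcal E(f_R)|\le N(R)$, where
$$N(R)=2\int_0^R|\eta_{e^{-u}}-\eta_0+\eta_{e^u}-\eta_\infty|\,du,\qquad \mathbb EN(R)^4\le KR^4v^2.$$

Fix $y\ge4$. If $\hat d<d-y=:R$, then $\hat D(f_R)<R^2$, and (12) forces $N(R)\ge Ry/2$. This has probability at most $Kv^2/y^4$.

If $\hat d>d+y$, put $T_k=2^k(d+y)$. Then $\hat D(f_R)\ge R^2$ for some $k\ge0$ and some $R\in[T_k,2T_k]$. Since $D(f_R)\le d^2$,
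$$N(2T_k)\ge T_k^2-d^2\ge2^kyT_k.$$
Summing Markov's inequality over $k$ again gives probability at most $Kv^2/y^4$.

Integrating these tails from $y=4+\sqrt v$ yields $\mathbb E(\hat d-d)^2\le K(1+v)\le K\Lambda$.

**Lower bound for $n\ge p$.** We use Le Cam's method. Suppose $d$ is constant under each of two priors, with values differing by $\delta$, and the resulting data laws are within $1/2$ in total variation. Then $\mathcal R\ge\delta^2/16$.

By symmetry, let $n_2=n$. As in Cai and Ma [11], we use a random rank-one perturbation. Fix $C_1=I_p$ and compare $C_2=I_p$ with $C_2=I_p+huu^{\mathsf T}$, where $h=\frac12\sqrt{p/n}$ and $u$ is uniform on $\{\pm p^{-1/2}\}^p$. With $u'$ an independent copy, the chi-square divergence satisfies
$$1+\chi^2=\mathbb E\big(1-h^2(u^{\mathsf T}u')^2\big)^{-n/2}\le\mathbb E\,e^{p(u^{\mathsf T}u')^2/4}\le\sqrt2.$$
The last step holds because $\sqrt p\,u^{\mathsf T}u'$ is $1$-sub-Gaussian. The total variation is thus below $1/2$, while $\delta=\log(1+h)\ge h/2$.

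**The case $n<p$.** By symmetry, let $n_1<p$. Write an observation as $(u,y)$, with $u\sim\mathcal N(0,I_{p-1})$ and $y=\beta^{\mathsf T}u+\sigma_a\varepsilon$ for an independent standard normal $\varepsilon$. Both populations share $\beta$, while $\sigma_1^2=s$ and $\sigma_2^2=1$. A common shear diagonalizes both covariances, so $d=|\log s|$ for every $\beta$.

Draw $\beta\sim\mathcal N(0,I_{p-1})$. Let $B$ be the matrix whose rows are all the observed $u^{\mathsf T}$. Given $B$, the responses are centered Gaussian with covariance
$$BB^{\mathsf T}+\operatorname{diag}(sI_{n_1},I_{n_2}).$$
This matrix is almost surely nonsingular even at $s=0$, because the first $n_1\le p-1$ rows of $B$ are linearly independent. By Scheffé's lemma, the data law converges in total variation as $s\to0$. Comparing $s=e^{-R}$ with $s=e^{-2R}$ gives $\mathcal R\ge R^2/16$ for all large $R$. □

### 4.2. Application to non-Gaussian data

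Exactness uses Gaussianity, but consistency holds under the moment conditions of [1, 2].

**Proposition 2.** *Let $X_a=C_a^{1/2}\tilde X_a$, where the $\tilde X_a$ are the $p\times n$ corners of two independent infinite i.i.d. arrays. Assume their entries have a common law with mean zero, variance one and finite fourth moment. Suppose $p/n\to c\in(0,1)$ and $\max_i|\log l_i|$ is bounded. Then $\mathcal E(f)/p\to0$ almost surely for every $f$ holomorphic on $\Omega$.*

*Proof.* Let $\tilde X$ be the $2p\times n$ matrix obtained by interleaving the rows of $\tilde X_1$ and $\tilde X_2$. Fix an angle $\phi$. After whitening by its population covariance, $\cos\phi\,X_1-\sin\phi\,X_2$ equals $A\tilde X$ for a deterministic $A$ with $p$ orthonormal rows.

Apply [12, 13] with population matrix $A^{\mathsf T}A$, a projection of rank $p$. Almost surely, the spectral distribution of $A\tilde X\tilde X^{\mathsf T}A^{\mathsf T}/n$ tends to the Marchenko–Pastur law with ratio $c$, and its smallest eigenvalue tends to $(1-\sqrt c)^2$. Also, $\|\tilde X\|/\sqrt n$ stays bounded [14]. The normalized log-determinant therefore has a limit independent of $\phi$. So, for a countable dense set of real $x$,
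$$\tfrac1p\log P(x)-\tfrac1p\sum_i\log(x^2+l_i)\to0.\tag{13}$$

Put $Z_a=C_1^{-1/2}X_a/\sqrt n$. Singular values of $\cos\phi\,Z_1-\sin\phi\,Z_2$ are uniformly Lipschitz in $\phi$. A finite net of angles then gives $\epsilon>0$ such that, eventually,
$$\epsilon(1+x^2)\le\|(xZ_1-Z_2)^{\mathsf T}u\|^2\le\epsilon^{-1}(1+x^2)$$
for all real $x$ and unit $u\in\mathbb C^p$. Each $\mu_j$ is a root of one of these quadratics. The $\mu_j$ thus stay in a fixed closed disc inside the upper half-plane, which we enlarge to contain the $\imath\sqrt{l_i}$.

Take any joint weak limit of $\frac1p\sum_j\delta_{\mu_j}$ and $\frac1p\sum_i\delta_{\imath\sqrt{l_i}}$. By (13), the two measures have the same logarithmic potential on $\mathbb R$. As in Step 2 of Theorem 1, their Stieltjes transforms agree on the lower half-plane. Expanding at infinity shows that they give the same integral to each power $\mu^k$. The Taylor series of $f(-\mu^2)$ converges uniformly on the disc, so they give it the same integral too. □

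## 5. CONCLUDING REMARKS

One eigenvalue computation of size $2p$ gives exactly unbiased estimates of the usual affine-invariant discrepancies. For the Fisher distance, the threshold $n=p$ met by contour methods also separates finite from infinite minimax risk.

Two questions remain open. Theorem 4 leaves a logarithmic gap when $n-p=o(p)$, and we do not know whether the risk stays bounded at $n=p$. Theorem 3 says where nodes are scarce, but does not identify their limiting density.
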